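# Sharpe Ratio Optimization in Markov Decision Processes: A One-Level Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Liu and Xia (2025) show that the Sharpe ratio of a finite Markov decision process (MDP), in the average or the discounted setting, can be maximized globally by dynamic programming. Their proof nests a global mean-variance search inside Dinkelbach's iteration. It bounds the number of standard MDPs solved by $(|\mathcal D|+1)(2|\mathcal D|+1)$, where $\mathcal D$ is the set of stationary deterministic policies. We derive this result from one quadratic identity, which treats the ratio and the variance at the same time. The resulting algorithm has a single loop and solves at most $2|\mathcal D|+1$ standard MDPs. One chain of inequalities shows that its output is optimal among all history-dependent randomized policies. The proof uses no fractional programming, no mean-variance subproblem and no linear program, and it holds under weaker assumptions.

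## 1 Introduction

The Sharpe ratio of a random excess reward is its mean divided by its standard deviation (Sharpe 1966). In an MDP, this criterion is a nonlinear function of the reward distribution, so the Bellman equation does not apply to it directly. The question is whether a global optimum can still be found by solving finitely many standard MDPs.

The early work relies on mathematical programming. Sobel (1985) treats the undiscounted problem by parametric linear programming. Huang and Kallenberg (1994) reduce several mean-variance criteria, including this one, to a nonlinear program over a polytope and then to a parametric linear program, and they recover a policy from an extreme solution. On the dynamic programming (DP) side, Xia and Ma (2023) optimize a linear combination of mean and variance by deleting intervals of dominated means, using at most $2|\mathcal D|+1$ standard MDPs.

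Ma et al. (2025) answer the question for the Sharpe ratio. Their main result consists of their Theorems 2, 4 and 5, Algorithm 2 and Corollary 4. It says that, in both the average and the discounted setting, a stationary deterministic policy is globally optimal, and that a procedure based on policy iteration reaches one through increasing ratios after at most $(|\mathcal D|+1)(2|\mathcal D|+1)$ standard MDPs. Their procedure, SRPI, has three levels. The method of Dinkelbach (1967) generates a sequence of mean-squared-variance (M2V) problems, the search of Xia and Ma solves each of them, and policy iteration serves the search. A separate extreme-point argument justifies the restriction to deterministic policies. Xia (2026) also uses an outer ratio iteration to treat the Omega ratio.

We combine two older ideas. The first is that regressing the constant $1$ on a reward with Sharpe ratio $\psi$ leaves a mean squared residual of $1/(1+\psi^2)$; see Britten-Jones (1999) and Černý (2020, Section 2.2). The second is to cut an interval at the solution of a relaxed problem, as in branch and bound for concave minimization (Falk and Soland 1969, Shectman and Sahinidis 1998). Our search is closest to that of Xia and Ma (2023), and we count its steps as they do. The difference is that we locate a policy by its *regression coefficient* instead of its mean. In this coordinate, a standard MDP compares Sharpe ratios directly.

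This paper makes two contributions.

- We give a short proof of the main result of Ma et al. (Lemma 1 and Theorem 1). Dinkelbach's iteration, the M2V problems and the extreme-point argument all drop out. The only external input is that policy iteration solves a standard finite MDP.
- The same proof strengthens the result. The bound falls to $2|\mathcal D|+1$, zero-variance policies need no artificial variance, and negative Sharpe ratios need not be bounded in terms of the optimum.

The simplification comes from replacing SRPI with a simpler algorithm. For completeness, we also prove the M2V equivalence and the convergence of SRPI itself (Theorem 2). That part condenses the existing argument and is not used in Theorem 1.

Section 2 sets up the problem and Section 3 contains the proofs. Section 4 works through an example, and Section 5 concludes.

## 2 Problem formulations

We describe both settings through occupation measures, so that one proof covers them.

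### 2.1 Markov decision processes

Consider an MDP with a finite state space $\mathcal S$, finite action sets $\mathcal A(s)$, transition probabilities $p(s'\mid s,a)$, real rewards $r(s,a)$ and an initial distribution $\mu$. Let $\mathcal D_h$ be the set of history-dependent randomized policies, and let $\mathcal D\subset\mathcal D_h$ be the finite set of stationary deterministic policies.

**Average setting.** The chain of every $d\in\mathcal D$ is assumed to be ergodic. The occupation measure of $u\in\mathcal D_h$ is
$$x^u(s,a)=\lim_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb P^u_\mu(S_t=s,A_t=a).$$
The limit exists for $u\in\mathcal D$. For other policies, $x^u$ may be any limit point of these vectors.

**Discounted setting.** No ergodicity is assumed. For a discount factor $\alpha\in(0,1)$,
$$x^u(s,a)=(1-\alpha)\sum_{t=1}^\infty\alpha^{t-1}\,\mathbb P^u_\mu(S_t=s,A_t=a).$$

In either setting, $x^u$ is a probability distribution. Let $Q$ be the reward of a state-action pair drawn from it, so that $\mathbb E^u\{c(Q)\}=\sum_{s,a}x^u(s,a)\,c(r(s,a))$. We use the following classical fact (Puterman 1994, Sections 6.2, 6.4, 8.4 and 8.6).

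> **(DP)** For any function $c:\mathbb R\to\mathbb R$, policy iteration for the standard MDP with one-step cost $c(r(s,a))$ stops after finitely many steps. It returns $d\in\mathcal D$ such that $\mathbb E^d\{c(Q)\}\le\mathbb E^u\{c(Q)\}$ for all $u\in\mathcal D_h$.

### 2.2 Sharpe ratio optimization

The mean, second moment, steady-state variance and Sharpe ratio of a policy $u$ are
$$\eta^u=\mathbb E^u\{Q\},\qquad m^u=\mathbb E^u\{Q^2\},\qquad \zeta^u=m^u-(\eta^u)^2,\qquad \psi^u=\frac{\eta^u}{\sqrt{\zeta^u}},$$
where the last is defined when $\zeta^u>0$. With $\mathcal D'=\{d\in\mathcal D:\zeta^d>0\}$, the problem is
$$\text{(P0):}\qquad \psi^*=\max_{d\in\mathcal D'}\psi^d .$$

**Assumption 1.** Every $d\in\mathcal D$ with $\zeta^d=0$ has $\eta^d\le0$.

This holds once the largest risk-free reward has been subtracted from $r$, which is Assumption 1 of Ma et al.

**Assumption 2.** Some $d\in\mathcal D$ has $\eta^d>0$.

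This is weaker than their Assumption 3, which requires $\psi^*>-\psi^d$ for every $d$. We do not need their Assumption 2, which replaces each zero variance by a large constant $M$.

By Assumption 2, some reward is positive. Let $r_+$ be the smallest positive value of $r(s,a)$.

## 3 Sharpe ratio dynamic programming

Section 3.1 introduces the auxiliary MDPs, and Section 3.2 proves the main theorem. Section 3.3 returns to SRPI.

### 3.1 Product transform

Define the *coefficient* of a policy by $\theta^u=\eta^u/m^u$, with $\theta^u=0$ if $m^u=0$. It is the least-squares coefficient in the regression of $1$ on $Q$. For an interval $[\ell,h]$, let $\mathcal M[\ell,h]$ be the standard MDP with one-step cost
$$\bigl(1-\ell\,r(s,a)\bigr)\bigl(1-h\,r(s,a)\bigr).$$
The cost of a policy $u$ in this MDP is
$$V^u=1-(\ell+h)\,\eta^u+\ell h\,m^u. \tag{1}$$

**Lemma 1 (Product identity).** *If $m^u>0$, then*
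$$V^u=\frac{\zeta^u}{m^u}+m^u(\theta^u-\ell)(\theta^u-h). \tag{2}$$

*Proof of Lemma 1.* The first term equals $1-(\eta^u)^2/m^u$. The second equals $(\eta^u)^2/m^u-(\ell+h)\eta^u+\ell h\,m^u$. Their sum is (1). ∎

When $\zeta^u>0$, the first term of (2) is $1/(1+(\psi^u)^2)$, which we wish to make small. The cost $V^u$ is at most this term when $\theta^u\in[\ell,h]$, and at least this term when $\theta^u\notin(\ell,h)$. So if the cheapest policy has its coefficient outside the interval, it beats every policy whose coefficient is inside. If its coefficient is inside, we cut the interval there.

### 3.2 One-level policy iteration

**Algorithm 1 (Interval cutting).**

Initialize the list $\mathcal L=\{[0,1/r_+]\}$ and the record $\hat\psi=0$. While $\mathcal L\neq\emptyset$, repeat the following steps.

1. Remove any interval $[\ell,h]$ from $\mathcal L$. Solve $\mathcal M[\ell,h]$ by policy iteration, obtaining $d\in\mathcal D$.
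2. If $\eta^d>0$ and $\psi^d>\hat\psi$, set $\hat d=d$ and $\hat\psi=\psi^d$.
3. If $\ell<\theta^d<h$, add $[\ell,\theta^d]$ and $[\theta^d,h]$ to $\mathcal L$.

Return $\hat d$ and $\hat\psi$.

Ties in Step 1 may be broken arbitrarily. In Step 2, $\psi^d$ is defined whenever $\eta^d>0$, by Assumption 1.

**Theorem 1 (Global optimality by dynamic programming).** *Let Assumptions 1 and 2 hold, in either the average or the discounted setting. Algorithm 1 stops after solving at most $2|\mathcal D|+1$ standard MDPs, and its records increase monotonically to $\psi^*$. Its output $\hat d$ is stationary and deterministic, and $\psi^{\hat d}\ge\psi^u$ for every $u\in\mathcal D_h$ with $\zeta^u>0$.*

*Proof of Theorem 1.* The cuts successively subdivide $[0,1/r_+]$. Each cut is made at a point $\theta^d$, with $d\in\mathcal D$, in the interior of a current piece. Hence no point is used twice, and there are at most $|\mathcal D|$ cuts. Each cut adds two intervals to $\mathcal L$, so at most $2|\mathcal D|+1$ MDPs are solved. At the end, the uncut intervals cover $[0,1/r_+]$.

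Take any $u\in\mathcal D_h$ with $\eta^u>0$. Every reward satisfies $r_+\,r(s,a)\le r(s,a)^2$, so $0<\theta^u\le1/r_+$. Thus $\theta^u$ lies in some uncut interval $[\ell,h]$. The policy $d$ found for this interval has $\theta^d\notin(\ell,h)$. By (DP) and (2),
$$V^d\le V^u\le\frac{\zeta^u}{m^u}<1 .$$
Since $\ell,h\ge0$, equation (1) forces $\eta^d>0$, and then $\zeta^d>0$ by Assumption 1. Applying (2) to $d$ extends the chain:
$$0<\frac{\zeta^d}{m^d}\le V^d\le V^u\le\frac{\zeta^u}{m^u}.$$
Both means are positive and $\zeta/m=1/(1+\psi^2)$. Therefore $0<\psi^u\le\psi^d\le\hat\psi$, where $\hat\psi$ is the final record.

Such a policy $u$ exists by Assumption 2. Hence $\hat d$ is defined and $\hat\psi>0$, so $\hat d$ also beats every policy with a nonpositive ratio. Finally, $\hat d\in\mathcal D'$ gives $\hat\psi=\psi^*$, and each update in Step 2 raises the record. ∎

### 3.3 Mean-squared-variance optimization

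We now record the statements of Ma et al. that concern their own procedure. The M2V objective is $J^u_\kappa=m^u-\kappa\zeta^u$. For $d\in\mathcal D'$, put $\kappa^d=m^d/\zeta^d=1+(\psi^d)^2$, and let $\kappa^*=\max_{d\in\mathcal D'}\kappa^d$. Under their Assumption 3, the policies with $\kappa^d=\kappa^*$ are exactly the solutions of (P0).

A *sweep at $\kappa$* starts from $\mathbb Y=[\min r,\max r]$ and repeats the following step until $\mathbb Y$ is empty. It takes the midpoint $y$ of a connected component of $\mathbb Y$, uses (DP) to find $d$ maximizing $\mathbb E^d\{Q^2-\kappa(Q-y)^2\}$, and deletes all points at distance at most $|\eta^d-y|$ from $y$. Among the policies found, the sweep outputs one, $d^\dagger$, with the largest $J_\kappa$. SRPI alternates a sweep with the update $\kappa\leftarrow\kappa^{d^\dagger}$, and it stops when $\kappa$ does not change.

**Theorem 2 (M2V equivalence and convergence of SRPI).** *The following hold in both settings.*

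*(a) A policy $d\in\mathcal D'$ maximizes $J_{\kappa^*}$ over $\mathcal D'$ if and only if $\kappa^d=\kappa^*$.*

*(b) A sweep solves at most $2|\mathcal D|+1$ standard MDPs. If $\kappa\ge0$, its output $d^\dagger\in\mathcal D$ maximizes $J_\kappa$ over $\mathcal D_h$.*

*(c) Suppose $\mathcal D'=\mathcal D$, and start SRPI from any real $\kappa$. After the first update, $\kappa$ increases strictly until it equals $\kappa^*$. SRPI returns a policy with $\kappa^d=\kappa^*$ after at most $(|\mathcal D|+1)(2|\mathcal D|+1)$ standard MDPs.*

*Proof of Theorem 2.* (a) For $d\in\mathcal D'$,
$$J^d_\kappa=(\kappa^d-\kappa)\,\zeta^d. \tag{3}$$
At $\kappa=\kappa^*$ this is nonpositive, and it vanishes exactly when $\kappa^d=\kappa^*$.

(b) We follow the argument of Xia and Ma (2023). Consider a step on a component $I$. The deleted interval contains $y$, so it splits no other component. If $\eta^d\in I$, the step removes $\eta^d$ from $\mathbb Y$ and adds at most one component. This happens at most $|\mathcal D|$ times. If $\eta^d\notin I$, the step deletes all of $I$, so this happens at most $|\mathcal D|+1$ times.

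For every $u\in\mathcal D_h$, we have $\mathbb E^u\{Q^2-\kappa(Q-y)^2\}=J^u_\kappa-\kappa(\eta^u-y)^2$. If $\kappa\ge0$, the policy $d$ found at the step that deletes $\eta^u$ therefore satisfies
$$J^d_\kappa-J^u_\kappa\ge\kappa\bigl[(\eta^d-y)^2-(\eta^u-y)^2\bigr]\ge0 .$$

(c) Every updated value lies in $K=\{\kappa^d:d\in\mathcal D\}\subset[1,\kappa^*]$, so SRPI can stop only at a value in $K$. If $\kappa\in K$ and $\kappa<\kappa^*$, then (b) and (3) give $J^{d^\dagger}_\kappa>0$, and hence $\kappa^{d^\dagger}>\kappa$. If $\kappa=\kappa^*$, then (a) and (b) give $\kappa^{d^\dagger}=\kappa^*$, and SRPI stops. There are thus at most $1+|K|\le1+|\mathcal D|$ sweeps. ∎

The proof of (c) also allows a sweep to stop at the first policy with $\kappa^d>\kappa$, as in the variant SRPI+ of Ma et al.

**Remark 1 (Risk-free policies).** Part (c) needs some restriction on risk-free policies, and replacing their variance by $M$ is not enough. Take two states, with all initial and transition probabilities equal to $1/2$. Let the available rewards be $\{-10,0,1\}$ in the first state and $\{-10,0,2\}$ in the second, and let $M\ge100$. The largest risk-free reward is $0$, the optimum is $\psi^*=3$, and all other ratios lie in $[-1,1]$. So the three assumptions of Ma et al. hold.

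For any $\kappa\in[0,1]$, the sweep begins at $y=-4$, selects the constant reward $-10$ and deletes all of $\mathbb Y=[-10,2]$. The update is $\kappa=100/M\le1$. Started at $\kappa=0$, SRPI therefore stops with the constant reward $-10$. Theorem 1 has no such restriction, and Algorithm 1 returns the optimum on this instance.

## 4 Numerical example

We apply Algorithm 1 to the three-state average MDP in Section 4 of Ma et al. (2025), for which $r_+=2$. Table 1 lists the complete run. A policy is written as its actions in the three states.

**Table 1.** The run of Algorithm 1. The final record is in bold.

| Step | Interval $[\ell,h]$ | Solution $d$ | $\theta^d$ | $\psi^d$ | Cut |
|---|---|---|---|---|---|
| 1 | $[0,\ 1/2]$ | $(a_2,a_1,a_2)$ | $56/389$ | 2.809 | yes |
| 2 | $[0,\ 56/389]$ | $(a_2,a_1,a_2)$ | $56/389$ | 2.809 | no |
| 3 | $[56/389,\ 1/2]$ | $(a_1,a_1,a_2)$ | $7/33$ | **9.899** | yes |
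| 4 | $[56/389,\ 7/33]$ | $(a_1,a_1,a_2)$ | $7/33$ | 9.899 | no |
| 5 | $[7/33,\ 1/2]$ | $(a_1,a_2,a_2)$ | $17/69$ | 2.822 | yes |
| 6 | $[7/33,\ 17/69]$ | $(a_1,a_1,a_2)$ | $7/33$ | 9.899 | no |
| 7 | $[17/69,\ 1/2]$ | $(a_1,a_2,a_1)$ | $317/1129$ | 2.110 | yes |
| 8 | $[17/69,\ 317/1129]$ | $(a_1,a_1,a_2)$ | $7/33$ | 9.899 | no |
| 9 | $[317/1129,\ 1/2]$ | $(a_1,a_2,a_1)$ | $317/1129$ | 2.110 | no |

The output $(a_1,a_1,a_2)$ has $\eta=14/3$ and $\zeta=2/9$, so $\psi^*=\sqrt{98}$. This agrees with the value $\kappa^*=99$ reported by Ma et al. The run solves 9 standard MDPs, while their tables list 17 for SRPI and 9 for SRPI+. The example only illustrates the proof and says nothing about typical running times.

## 5 Summary and outlook

Global Sharpe ratio optimization by DP follows from identity (2). The MDP with cost $(1-\ell r)(1-hr)$ either settles every policy whose coefficient lies in $[\ell,h]$ or supplies a new point at which to cut that interval. This gives finite termination, global optimality and the sufficiency of deterministic policies together.

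The proof uses the dynamics only through (DP). It therefore applies to any model with finitely many reward values in which expected quadratic costs can be minimized exactly within a fixed finite set of policies. The bound $2|\mathcal D|+1$ is still exponential in the number of states, and it would be useful to identify classes of MDPs that need only polynomially many cuts.
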